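\documentclass[10pt]{article}
\usepackage{latexsym,amsfonts,amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bL}{\mathbb{L}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{{\Large\bf Linear-quadratic Mean-Field Stackelberg Games with Frequent Random Exits: Uniqueness versus a Folk Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
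\begin{minipage}{5.5in}
\noindent{\bf Abstract.} We study a finite-horizon linear-quadratic mean-field Stackelberg game with controlled drift in which a new term of office begins whenever the leader exits. In each term the players choose public open-loop plans, binding until the next exit. The terms have lengths $\eps\theta_k$, where $\eps$ is small and the $\theta_k$ are i.i.d., with distribution function $F$ and bounded mean residual life. We assume that the feedback Riccati system is solvable, which is automatic for a scalar state, and consider pure subgame perfect equilibria with quadratically bounded costs. If
$$\int_0^1\log\log\frac{e}{F(z)}\,dz=\infty,$$
the equilibrium is unique and converges to the feedback Stackelberg solution as $\eps\to0$. If the integral is finite, the terminal weights are positive definite and every control matrix has uniformly full row rank, then every bounded linear feedback is played in some equilibrium up to time $T-O(\eps)$. In state dimension at least two, from a nonzero initial state, every square integrable adapted control is then a limit of equilibrium outcomes.
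\end{minipage}
\end{center}

\section{Introduction}

The solution of a Stackelberg differential game depends on how long the leader (she) can keep a promise made to a follower (he). If she commits for the whole horizon, one obtains the open-loop solution; see Yong \cite{Yong} for the stochastic linear-quadratic (LQ) case and \cite{YXW} for mean-field games with random coefficients. If her commitments are very short, one expects the feedback solution, which Ba\c{s}ar and Haurie \cite{BH} derived by time discretization and backward induction. L\"u, Ma and Wang \cite{LMW} point out that the convergence of this procedure was left open. They justify the resulting LQ equations by a variational method.

A commitment often ends at a time that nobody can foresee. Gou, Huang and Wang \cite{GHW} introduced an LQ mean-field Stackelberg game whose leader exits at a random time. She pays her running cost until then, together with an exit penalty, and the mean-field term is conditioned afresh at the exit. Their game has two stages, which they treat by backward induction. In most applications, however, a departing leader has a successor, who may also leave. Markov equilibria under such random replanning are studied in macroeconomics \cite{DN,Roberds}.

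With successive exits, the game still ends at a fixed date after finitely many terms, but there may be no term that is known to be the last. It is then unclear whether backward induction determines the outcome. The following special case of our results shows that the answer depends on the law of the exit times.

\begin{example}
A government and two firms control a stock by $dX=(v_0+v_1+v_2)\,dt$, $X(0)=1$. Player $j$ minimizes
$$\E\Big[\int_0^T(X^2+v_j^2)\,dt+X^2(T)\Big].$$
At the start of each term the government announces a plan for that term, and the firms reply with their own public plans. Let $\eps$ be small.

If every term has length $\eps$, there is exactly one equilibrium, and it is close to the feedback Stackelberg solution. Now let the terms be exponentially distributed with the same mean. Then, up to time $T-O(\eps)$, there is an equilibrium in which the players follow the socially optimal feedback. In another equilibrium the firms do all the work, and in a third nobody acts at all.
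\end{example}

The mechanism behind this example is known in games without a controlled differential equation. A small departure from a best reply has a second-order cost for the player who makes it and a first-order effect on the others, so weak threats can support stronger ones. Bernheim and Dasgupta \cite{BD} used this to characterize the sequences of continuation probabilities for which a class of repeated games has nondegenerate equilibria. Kamada and Kandori \cite{KK} used it to sustain cooperation when actions are revised at Poisson times before a deadline. These are the closest results that we know. Markov equilibria of revision games with a state are studied in \cite{LT}. Our punishments are organized as a penal code in the sense of Abreu \cite{Abreu}. Iterated-logarithm conditions are known for Volterra inequalities with a power nonlinearity \cite{Szwarc} (see also \cite{Myd}); we prove the version that we need.

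This paper determines when backward induction identifies the outcome of the differential game, and what can happen when it does not. We work with short terms, public plans and the hypotheses of Assumption \ref{ass}. The results are as follows.
\begin{enumerate}[(i)]
\item There is a Markov equilibrium, and the costs of the long-lived players converge to their feedback Stackelberg values at rate $\eps$ (Theorem \ref{thm:markov}). For terms of fixed length, this proves convergence of the stagewise open-loop solutions in drift-controlled LQ games.
\item If the log-log integral of the term distribution diverges, there is no other equilibrium, even among nonlinear and history-dependent strategies (Theorem \ref{thm:unique}).
\item If the integral converges and a nondegeneracy condition holds, then every bounded linear feedback is played in equilibrium until time $T-O(\eps)$, however costly it is for any player (Theorem \ref{thm:folk}). In dimension at least two, from a nonzero initial state, the set of limit outcomes of a nondegenerate game is therefore either one point or the whole control space (Theorem \ref{thm:main}).
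\end{enumerate}
These results hold both for leaders who care only about their own term, as in \cite{GHW}, and for a single long-lived leader.

Section 2 formulates the game. Section 3 solves one term, constructs the Markov equilibrium and proves the two halves of the criterion. Section 4 concludes.

\section{Problem Formulation}

Player $0$ is the leader and players $1,\dots,N$ are the followers, where $N\ge1$. The index $i$ always denotes a follower and $j$ any player. We write $|x|_H^2=x^\top Hx$.

Let $W$ be a one-dimensional Brownian motion with filtration $\mathbb F$. Let $\theta,\theta_1,\theta_2,\dots$ be i.i.d.\ strictly positive random variables, independent of $W$, with distribution function $F$. For $\eps\in(0,1]$, the exit times are
$$\tau_0=0,\qquad \tau_{k+1}=(\tau_k+\eps\theta_{k+1})\wedge T .$$

Consider a term that starts at time $t<T$ in state $x\in\mathbb R^n$. It ends at $\tau=(t+\eps\theta)\wedge T$, and expectations are conditional on the past at time $t$. A \emph{plan} of player $j$ is a process $v_j$, progressively measurable for the filtration of $W(\cdot)-W(t)$, with
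$$\|v_j\|^2:=\E\int_t^\tau|v_j(s)|^2ds<\infty .$$
Plans at distance zero are identified. We use this norm, and its inner product $\langle\cdot,\cdot\rangle$, for other processes as well.

The leader first announces her plan $v_0$, which we also denote by $u$. The followers then choose their plans simultaneously. All plans are public and binding until $\tau$. Under the profile $v=(v_0,\dots,v_N)$, the state follows until $\tau$ the solution of
\begin{equation}\label{state}
\begin{cases}
dX=\big(AX+\overline A\,\overline X+\sum_jB_jv_j\big)ds+\big(DX+\overline D\,\overline X\big)dW,\\
X(t)=x,\qquad \overline X(s)=\E X(s).
\end{cases}
\end{equation}
This solution is defined for all $s$ with $\mathbb P(\tau\ge s)>0$ and is independent of $\theta$. Thus $\overline X(s)$ is the mean of the state given the past at the last exit and given that the current term lasts until $s$. If $\tau<T$, a new term starts at $(\tau,X(\tau))$.

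A \emph{history} $\mathfrak h$ at the start of a term consists of an arbitrary initial time and state, the earlier plans, exit times and states, and the Brownian path so far. Its current time and state are denoted by $(t,x)$. A strategy of the leader assigns a plan to each history. A strategy of a follower assigns a plan to each history and announcement. Strategies are pure and Borel measurable; after a time shift, the plans of a player all lie in one separable Hilbert space.

\begin{defn}
Put $\ell_j=|X|^2_{Q_j}+|\overline X|^2_{\overline Q_j}+|v_j|^2$. The set $\bL$ of long-lived players is either $\{0,\dots,N\}$ or $\{1,\dots,N\}$. The cost of $j\in\bL$ is
$$J_j(\mathfrak h)=\E\Big[\int_t^T\ell_j\,ds+|X(T)|^2_{G_j}\Big].$$
If $0\notin\bL$, each term has its own leader, whose cost is
$$J_0(\mathfrak h)=\E\Big[\int_t^\tau\ell_0\,ds+|X(\tau)|^2_{G_0}\Big].$$
\end{defn}

\begin{defn}\label{def:eq}
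A strategy profile is an \emph{equilibrium} if
\begin{enumerate}[(a)]
\item after every history and announcement, no follower can lower his cost by changing his strategy;
\item after every history, the leader cannot lower her cost by changing her strategy;
\item $\sup_{\mathfrak h}J_j(\mathfrak h)/(1+|x|^2)<\infty$ for every $j$.
\end{enumerate}
Its \emph{outcome} is the control process that it generates on $[0,T]$ from $(0,x_0)$.
\end{defn}

Condition (c) excludes threats that grow without bound. The bound may depend on the equilibrium and on $\eps$.

\begin{prob}\label{prob}
For which $F$ is the equilibrium unique when $\eps$ is small? Which controls are limits of equilibrium outcomes as $\eps\to0$?
\end{prob}

Put $\widehat A=A+\overline A$, $\widehat D=D+\overline D$, $\widehat Q_j=Q_j+\overline Q_j$ and $S_j=B_jB_j^\top$. The limit state equation is
\begin{equation}\label{limit}
dX=\big(\widehat AX+\textstyle\sum_jB_jv_j\big)ds+\widehat DX\,dW,\qquad X(0)=x_0 .
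\end{equation}
Let $L^2_{\mathbb F}$ be the space of square integrable $\mathbb F$-progressive controls on $[0,T]$, and let $X^v$ solve \eqref{limit}. A \emph{feedback} is a bounded, progressively measurable, matrix-valued functional $\Theta$ of the Brownian path. We write $v^\Theta$ for the control obtained by setting $v=\Theta X$ in \eqref{limit}.

The feedback Riccati system is
\begin{equation}\label{ric}
\begin{cases}
\dot P_j+P_j\mathsf A+\mathsf A^\top P_j+\widehat D^\top P_j\widehat D+\widehat Q_j+P_jS_jP_j=0,\quad P_j(T)=G_j\qquad(j\in\bL),\\
\mathsf A=\widehat A-\sum_{k=0}^NS_kP_k,\qquad P_0\equiv G_0\ \text{ if }0\notin\bL .
\end{cases}
\end{equation}
Set $\Theta_j^*=-B_j^\top P_j$. For a long-lived leader, $\Theta^*$ is the usual feedback Stackelberg solution (compare \cite{LMW}). It is also a feedback Nash equilibrium, because the controls enter separately. We use the same name for $\Theta^*$ when $0\notin\bL$.

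\begin{assumption}\label{ass}
Conditions $(A)$--$(C)$ hold throughout. Condition $(D)$ is imposed only where stated.
\begin{enumerate}
\item[$(A)$] $A,\overline A,D,\overline D,B_j,Q_j,\overline Q_j$ are bounded deterministic Borel functions, and $Q_j,\overline Q_j,G_j$ are symmetric and positive semidefinite.
\item[$(B)$] There is $\mu\ge1$ such that $\E[\theta-z\mid\theta>z]\le\mu$ whenever $z\ge0$ and $F(z)<1$.
\item[$(C)$] System \eqref{ric} has a solution on $[0,T]$.
\item[$(D)$] Every $G_j$ is positive definite and every $S_j$ is uniformly positive definite.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition $(C)$ holds on every horizon if $n=1$. It also holds if $S_1=\dots=S_N=S$ is Lipschitz and positive definite, which is a matrix version of the condition on the followers in \cite{GHW}; for $N=1$ see also \cite{LMW}.

Indeed, \eqref{ric} has Lyapunov form, so $P_j\ge0$ as long as the solution exists. For $n=1$ this gives $-\dot P_j\le C(1+P_j)$. In the second case $y_j=\tr(SP_j)$ is comparable to $|P_j|$ and satisfies
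$$-\dot y_j\le C(1+y_j)-2\sum_{k\ne j}\tr(SP_jS_kP_k).$$
The traces with $k\ge1$ are nonnegative. Gronwall's inequality therefore bounds first $P_0$ and then every $P_i$.
\end{remark}

The answer to Problem \ref{prob} is expressed through
$$\cI(F)=\int_0^1\log\log\frac{e}{F(z)}\,dz\in[0,\infty],$$
where the integrand is $+\infty$ if $F(z)=0$.

\section{Main results}

The letters $c,C$ denote positive constants that do not depend on $\eps$, the history or the plans, unless stated otherwise. All smallness conditions on $\eps$ are uniform in the history. For a term starting at $t$, put
$$h=\eps\wedge(T-t).$$
Since $\tau-t\ge h(\theta\wedge1)$, condition $(B)$ gives $ch\le\E(\tau-t)\le\mu h$.

\subsection{Stackelberg solution within one term}

Write the solution of \eqref{state} as $X=Z+Y^v$. Here $Z$ starts from $x$ with zero control, and $Y^v$ starts from $0$ with control $v$. Standard estimates and the inequality $\E|Z|^2\ge|\E Z|^2$ give
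\begin{equation}\label{free}
c|x|^2\le\E|Z(s)|^2\le(1+C(s-t))|x|^2,\qquad \E|Z(s)-x|^2\le C(s-t)|x|^2 .
\end{equation}

\begin{lemma}\label{lem:est}
We have
\begin{equation}\label{small}
\E|Y^v(\tau)|^2\le Ch\|v\|^2,\qquad\|Y^v\|\le Ch\|v\|,\qquad\|Z-x\|\le Ch|x| .
\end{equation}
If $f\ge0$ is deterministic, bounded and nonincreasing, then
\begin{align}
\E\big[f(\tau)|X(\tau)|^2\big]&\le C\,\E f(\tau)\,\big(|x|^2+\|v\|^2\big),\label{upper}\\
\E\big[f(\tau)|X(\tau)|^2\big]&\ge\E f(\tau)\,\big((1-Ch)|x|^2-C\sqrt h\,|x|\,\|v\|\big).\label{lower}
\end{align}
\end{lemma}

\begin{proof}
For deterministic nondecreasing $\phi\ge0$ we have
\begin{equation}\label{mrl}
\E\int_t^\tau\phi(s)\,ds\le\mu h\,\E\phi(\tau),\qquad \E[f(\tau)\phi(\tau)]\le\E f(\tau)\,\E\phi(\tau).
\end{equation}
The first inequality follows from $(B)$ for indicators of half-lines, and in general by integration over level sets. The second is Chebyshev's inequality for oppositely monotone functions.

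Let $U(s)=\int_t^s|v|$. Then $\E U(\tau)^2\le2\|U\|\|v\|$, while \eqref{mrl} gives $\|U\|^2\le\mu h\,\E U(\tau)^2$. Truncating $v$ first, we obtain
$$\E U(\tau)^2\le4\mu h\|v\|^2,\qquad \|U\|\le2\mu h\|v\| .$$
By Gronwall's inequality, $\E|Y^v(s)|^2\le C\E U(s)^2$. Together with \eqref{free} and \eqref{mrl}, this proves \eqref{small} and \eqref{upper}. Finally,
$$\E|X(s)|^2\ge|x|^2-2|x|\,|\overline X(s)-x|\ge|x|^2-C|x|\big((s-t)|x|+\E U(s)\big).$$
The last bracket is nondecreasing in $s$, so \eqref{mrl} gives \eqref{lower}.
\end{proof}

Let $H$ be a matrix process, independent of $\theta$, with $0\le H\le\Lambda I$. Define the one-term costs
$$\cE_j^H(v)=\E\Big[\int_t^\tau\big(|X|^2_{Q_j}+|\overline X|^2_{\overline Q_j}\big)ds+|X(\tau)|^2_{H(\tau)}\Big],\qquad\cC_j^H(v)=\|v_j\|^2+\cE_j^H(v).$$
By \eqref{free} and \eqref{small},
\begin{equation}\label{quad}
\cE_j^H(v)=\cE_j^H(0)+2\langle g_j,v\rangle+\langle\cN_jv,v\rangle,\qquad\|g_j\|\le C_\Lambda\sqrt h\,|x|,\qquad0\le\cN_j\le C_\Lambda h .
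\end{equation}
Here $g_j$ is linear in $x$, and the operator $\cN_j$ does not depend on $x$. If $H$ changes by at most $\delta$ on $[t,T]$, then $g_j$ changes by at most $C\delta\sqrt h|x|$ and $\cN_j$ by at most $C\delta h$. We write $\nabla_j$ for the gradient in $v_j$.

\begin{lemma}\label{lem:stage}
Let $0\le H_j\le\Lambda I$, and consider the one-term game with costs $\cC_j^{H_j}$. For small $\eps$, with constants depending on $\Lambda$, the following statements hold.
\begin{enumerate}[(i)]
\item After each announcement $u$, the followers have a unique Nash equilibrium. The resulting profile $\Gamma(u)$, with $\Gamma_0(u)=u$, is linear in $(x,u)$, and $\|\Gamma_i(u)-\Gamma_i(u')\|\le Ch\|u-u'\|$.
\item The leader's cost $\cL(u)=\cC_0^{H_0}(\Gamma(u))$ has a minimizer $u^*$, and
\begin{equation}\label{convex}
\|u-u^*\|^2\le\cL(u)-\cL(u^*)\le2\|u-u^*\|^2 .
\end{equation}
\item The profile $v^*=\Gamma(u^*)$ is linear in $x$, with $\|v^*\|\le C\sqrt h|x|$ and $\|\nabla_j\cC_j^{H_j}(v^*)\|\le Ch^{3/2}|x|$. If the weights change by at most $\delta$ on $[t,T]$, then $v^*$ changes by at most $C\delta\sqrt h|x|$.
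\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, the Nash conditions are
\begin{equation}\label{nash}
v_i+(g_i+\cN_iv)_i=0\qquad(i=1,\dots,N).
\end{equation}
This system is an $O(h)$ perturbation of the identity, so a Neumann series gives (i).

Let $\dot\Gamma$ be the derivative of $\Gamma$ in $u$. The quadratic part of $\cL$ is $I+\dot\Gamma^*\cN_0\dot\Gamma$, which lies between $I$ and $2I$. This proves (ii), and the leader's first-order condition is
\begin{equation}\label{lead}
u+(g_0+\cN_0v)_0=-\sum_i\dot\Gamma_i^*(g_0+\cN_0v)_i .
\end{equation}
Together, \eqref{nash} and \eqref{lead} have the form $(I+\cN)v^*=-g$, with $\|\cN\|\le Ch$ and $\|g\|\le C\sqrt h|x|$. A change of size $\delta$ in the weights changes $\cN$ by $O(\delta h)$ and $g$ by $O(\delta\sqrt h|x|)$. At $v^*$, the right side of \eqref{lead} is $O(h^{3/2}|x|)$. This proves (iii).
\end{proof}

\subsection{The Markov equilibrium and its limit}

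We look for weights that reproduce themselves from one term to the next. The argument uses the function $\psi_\gamma(s)=e^{\gamma(T-s)}\mathbb I_{s<T}$, which satisfies
\begin{equation}\label{psi}
\E\psi_\gamma(\tau)\le\psi_\gamma(t)\,\E e^{-\gamma\eps\theta}.
\end{equation}
We also note a consequence of \eqref{small}. If $\|v\|\le C\sqrt h|x|$ and $\eps$ is small, then
\begin{equation}\label{size}
c\sqrt h|x|\le\|X\|\le C\sqrt h|x|,\qquad\|X-\overline X\|\le\|X-x\|\le Ch|x| .
\end{equation}

\begin{lemma}\label{lem:K}
For small $\eps$ there are deterministic Borel weights $K_j\ge0$ such that $K_j(T)=G_j$, $K_0\equiv G_0$ if $0\notin\bL$, and $|K_j-P_j|\le C\eps$, and such that the one-term solution for these weights satisfies
\begin{equation}\label{fixed}
\cC_j^{K_j}(v^*)=|x|^2_{K_j(t)}\quad(j\in\bL),\qquad\|v^*-\Theta^*X\|\le C\eps\|X\| .
\end{equation}
\end{lemma}

\begin{proof}
First take the weights $P_j$. For any profile put $e=v-\Theta^*X$. It\^o's formula and \eqref{ric} give, for $j\in\bL$,
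\begin{equation}\label{ito}
\cC_j^{P_j}(v)=|x|^2_{P_j(t)}+\|e_j\|^2+2\sum_{k\ne j}\langle B_k^\top P_jX,e_k\rangle+\langle R_j(X-\overline X),X-\overline X\rangle,
\end{equation}
where $R_j$ is bounded and deterministic. We have used that products of $\overline X$ and $X-\overline X$ have mean zero. If $0\notin\bL$, the same identity holds for $j=0$ with an additional term $\langle R'X,X\rangle$, where $R'$ is bounded.

In both cases, differentiation and the bound $\|Y^v\|\le Ch\|v\|$ yield
$$\|\nabla_j\cC_j^{P_j}(v)-2e_j\|\le Ch(\|e\|+\|X\|).$$
At the one-term solution, Lemma \ref{lem:stage}(iii) and \eqref{size} therefore give $\|e\|\le Ch^{3/2}|x|$. Inserting this in \eqref{ito}, we get
\begin{equation}\label{consistent}
\big|\cC_j^{P_j}(v^*)-|x|^2_{P_j(t)}\big|\le Ch^2|x|^2\qquad(j\in\bL).
\end{equation}

Now consider deterministic Borel families $H=(H_j)$ with $H_j\ge0$, $|H_j-P_j|\le1$, $H_j(T)=G_j$, and $H_0\equiv G_0$ if $0\notin\bL$. For $j\in\bL$ and $t<T$, define $\Phi_j(H)(t)\ge0$ by
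$$|x|^2_{\Phi_j(H)(t)}=\cC_j^{H_j}(v^*),$$
where $v^*$ is the one-term solution for $H$. Leave the prescribed values unchanged. For two such families put $\delta(s)=\max_j|H_j(s)-H_j'(s)|$, using the operator norm.

By \eqref{free}, the constant terms in \eqref{quad} differ by at most $\E[\delta(\tau)(1+C(\tau-t))]\,|x|^2$. By Lemma \ref{lem:stage}(iii), the remaining parts of the two costs differ by at most $Ch|x|^2\sup_{s\ge t}\delta(s)$. Hence, for some $C_0$,
$$|\Phi_j(H)(t)-\Phi_j(H')(t)|\le\E\delta(\tau)+C_0\eps\sup_{s\ge t}\delta(s),\qquad|\Phi_j(P)-P_j|\le C_0\eps^2 .$$
The second inequality is \eqref{consistent}.

Let $\gamma=4C_0/\E(\theta\wedge1)$. If $\gamma\eps\le1$, then $\E e^{-\gamma\eps\theta}\le1-2C_0\eps$. By \eqref{psi}, $\Phi$ is a contraction with factor $1-C_0\eps$ for the distance $\sup_{s<T}\delta(s)/\psi_\gamma(s)$. If also $\eps e^{\gamma T}\le1$, it preserves the closed ball of radius $\eps$ about $P$. Let $K$ be its fixed point.

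The one-term solutions for $K$ and $P$ differ by at most $C\eps\sqrt h|x|$. So $\|v^*-\Theta^*X\|\le C\eps\sqrt h|x|$, and \eqref{size} completes the proof.
\end{proof}

From now on, $\Gamma,\cL,u^*,v^*$ refer to the weights $K$, and $\cC_j=\cC_j^{K_j}$. The \emph{Markov profile} is the strategy profile in which the leader always announces $u^*$ and the followers always answer $u$ according to $\Gamma(u)$.

\begin{lemma}\label{lem:play}
Let $\Theta$ be a feedback. Suppose that, from some history on, each term is played either with $v^*$ or with $v=\Theta X$, according to its starting time. Let $\widetilde\Theta$ equal $\Theta^*$ or $\Theta$ accordingly. Let $\widetilde X$ solve \eqref{limit} from $(t,x)$ with control $\widetilde\Theta\widetilde X$. For small $\eps$,
\begin{gather}
\E\sup_{t\le s\le T}|X-\widetilde X|^2+\E\int_t^T|v-\widetilde\Theta\widetilde X|^2ds\le C\eps|x|^2,\label{close}\\
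\E|X(T)|^2\ge c|x|^2,\qquad\big|J_j-|x|^2_{G_j}\big|\le C(T-t)|x|^2\quad(j\in\bL).\label{costs}
\end{gather}
The constants and the threshold for $\eps$ depend only on the data and on $\sup|\Theta|$.
\end{lemma}

\begin{proof}
Put $e=v-\widetilde\Theta X$. Both kinds of plan satisfy the hypothesis of \eqref{size}. With \eqref{fixed}, this gives in each term
$$\|e\|^2+\|X-\overline X\|^2\le C\eps\|X\|^2 .$$
Sum over the first $k$ terms, and let $\tau_k$ denote the end of the last of them. Up to $\tau_k$, the process $X$ solves the equation for $\widetilde X$ with forcing terms of squared $L^2$ norm at most $C\eps\,\E\int_t^{\tau_k}|X|^2ds$. This quantity is finite by Lemma \ref{lem:est}.

The process $W$ remains a Brownian motion when all the $\theta_k$ are added to its filtration. The standard SDE estimate therefore gives
$$\E\sup_{s\le\tau_k}|X-\widetilde X|^2\le C\eps\,\E\int_t^{\tau_k}|X|^2ds .$$
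We use $\E\sup|\widetilde X|^2\le C|x|^2$, absorb the remaining part of the right side, and let $k\to\infty$. This proves \eqref{close}.

It\^o's formula gives $\E|\widetilde X(T)|^2\ge e^{-CT}|x|^2$, and the first part of \eqref{costs} follows. Moreover,
$$\E\int_t^T\big(|X|^2+|\overline X|^2+|v|^2\big)ds\le C(T-t)|x|^2 .$$
It\^o's formula for $|X|^2_{G_j}$ now gives the second part.
\end{proof}

Since the costs are unbounded, the one-deviation principle needs a proof.

\begin{lemma}\label{lem:one}
Suppose that a strategy profile satisfies $J_j(\mathfrak h)\le C|x|^2$, that its announcements have norm at most $C|x|$, and that its replies to any $u$ have norm at most $C(|x|+\|u\|)$. If no player can ever gain by changing only the current plan, then the profile is an equilibrium.
\end{lemma}

\begin{proof}
Here $\eps$ is fixed and constants may depend on it. Let $j\in\bL$ use any other strategy of finite cost, and denote the subsequent exit times by $\tau_1,\tau_2,\dots$. Iterating the hypothesis, we see that the cost of compliance is at most
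$$\E\Big[\int_t^{\tau_k}\ell_j\,ds+\mathbb I_{\tau_k=T}|X(T)|^2_{G_j}\Big]+C\,\E\big[\mathbb I_{\tau_k<T}|X(\tau_k)|^2\big],$$
computed under the deviation. It suffices to show that the last term tends to zero.

From the second term on, $\|v\|\le C(|x|+\|v_j\|)$. Put $y_k=\E[\psi_\gamma(\tau_k)|X(\tau_k)|^2]$, so that $y_1<\infty$. For large $\gamma$, \eqref{upper} and \eqref{psi} give
$$y_{k+1}\le\tfrac12y_k+C\,\E\int_{\tau_k}^{\tau_{k+1}}|v_j|^2ds .$$
The last terms are summable because the deviation has finite cost. Hence $y_k\to0$.
\end{proof}

Under the Markov profile, $\E\sup|X|^2<\infty$ by Lemma \ref{lem:play}. Iterating \eqref{fixed} therefore gives $J_j=|x|^2_{K_j(t)}$ for $j\in\bL$. Lemma \ref{lem:stage} then verifies the hypotheses of Lemma \ref{lem:one}. Together with \eqref{close}, this proves the following theorem.

\begin{thm}\label{thm:markov}
Assume $(A)$--$(C)$. There is $\eps_0>0$ such that, for $\eps\le\eps_0$, the Markov profile is an equilibrium. Its costs and its outcome $v^\eps$ satisfy
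$$\big|J_j(\mathfrak h)-|x|^2_{P_j(t)}\big|\le C\eps|x|^2\quad(j\in\bL),\qquad\E\int_0^T|v^\eps-v^{\Theta^*}|^2ds\le C\eps|x_0|^2 .$$
\end{thm}

\subsection{Uniqueness when the integral diverges}

Let $\mathcal W$ be the class of nondecreasing functions $w:\mathbb R\to[0,\infty)$ that vanish on $(-\infty,0]$. For $w\in\mathcal W$ put $w^F(s)=\E\,w(s-\theta)$. The integral $\cI(F)$ enters only through the next lemma.

\begin{lemma}\label{lem:volterra}
\begin{enumerate}[(i)]
\item Let $\cI(F)=\infty$. If $w\in\mathcal W$ is bounded and $w^4\le Cw^F$ for some constant $C$, then $w=0$.
\item Let $\cI(F)<\infty$. For any $c_1,M>0$ there are $r\in\mathcal W$ and $L\ge1$ such that
$$0<r(s)\le Ms,\qquad r(s)\le r^F(s)+c_1(s\wedge1)^{3/4}r^F(s)^{1/4}\qquad(s>0),$$
and $r^F(s)\ge Ms/2$ for $s\ge L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<y<1$ let $q(y)=\inf\{z:F(z)\ge y\}$, so that $\mathbb P(\theta<q(y))\le y\le F(q(y))$. Put $q_k=q(e^{-2^k})$. Then
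$$\sum_{k\ge1}(q_k\wedge1)=\int_0^1\#\{k\ge1:2^k<\log(1/F(z))\}\,dz .$$
The integrand differs from $\log_2\log(e/F(z))$ by at most $2$, or both are infinite. Thus $\cI(F)<\infty$ if and only if $\sum q_k<\infty$.

(i) We may assume $C\ge1$ and $w\le C$. Suppose that $w(s_0)>0$, and define
$$y_0=w(s_0)\wedge\tfrac12,\qquad y_{k+1}=\frac{y_k^4}{2C},\qquad s_{k+1}=s_k-q(y_{k+1}/C).$$
If $w(s_k)\ge y_k$, then splitting the expectation at $\theta=q(y_{k+1}/C)$ gives
$$2y_{k+1}\le w^F(s_k)\le y_{k+1}+w(s_{k+1}).$$
By induction, $w(s_k)\ge y_k>0$, and so $s_k>0$, for all $k$.

On the other hand, $\log(C/y_{k+1})\le2^{2k+k_0}$ for some integer $k_0\ge1$. Hence $s_k-s_{k+1}\ge q_{2k+k_0}$. These numbers have infinite sum, because $(q_k)$ is monotone and not summable. This is a contradiction.

(ii) Define an order-preserving map of $\mathcal W$ into itself by
$$\mathcal Tr(s)=\min\big\{Ms,\ r^F(s)+c_1(s\wedge1)^{3/4}r^F(s)^{1/4}\big\}\qquad(s>0).$$
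Let $s_0=\infty$ and $s_k=\sum_{l\ge k}(q_l+2^{-l})$ for $k\ge1$. Then $s_k\downarrow0$ and $s_k\ge2^{-k}$. Put $r_0=e^{-\nu2^k}$ on $[s_k,s_{k-1})$, where $\nu>0$. For $s$ in this interval, the event $\{\theta\le q_k\}$ gives $r_0^F(s)\ge e^{-(1+2\nu)2^k}$. Consequently,
$$\mathcal Tr_0(s)\ge2^{-k}\min\big\{M,\ c_1e^{-(1/4+\nu/2)2^k}\big\}\ge e^{-\nu2^k}$$
for all $k$, once $\nu$ is large. The iterates $\mathcal T^kr_0$ therefore increase to some $r=\mathcal Tr\ge r_0$.

It remains to prove the lower bound for large $s$. A finite limit $l>0$ of $r$ at infinity would satisfy $l=l+c_1l^{1/4}$. So $r$ and $r^F$ tend to infinity. Choose $s'\ge1$ with $c_1r^F(s')^{1/4}\ge M\E\theta$, and let $\Delta(s)=Ms^+-r(s)\ge0$.

For $s\ge s'$, either $\Delta(s)=0$ or $r(s)\ge r^F(s)+M\E\theta$. In both cases $\Delta(s)\le\E\Delta(s-\theta)$. For $s<s'$ we have $\Delta(s)\le Ms'$. Stop the walk $s-\theta_1-\dots-\theta_k$ when it first falls below $s'$. Along the stopped walk $\Delta$ is a bounded submartingale, so $\Delta\le Ms'$ everywhere. Thus $r^F(s)\ge M(s-\E\theta-s')$, and we take $L=2(s'+\E\theta)$.
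\end{proof}

An error in the continuation costs moves the followers' reply by its square root, and this moves the leader's announcement by its fourth root. This observation leads to uniqueness.

\begin{thm}\label{thm:unique}
Assume $(A)$--$(C)$ and $\cI(F)=\infty$. For $\eps\le\eps_0$, the Markov profile is the only equilibrium.
\end{thm}

\begin{proof}
Fix an equilibrium and define, with $\sup\emptyset=0$,
$$w(s)=\sup\Big\{\frac{\big|J_j(\mathfrak h)-|x|^2_{K_j(t)}\big|}{1+|x|^2}:\ j\in\bL,\ \mathfrak h\text{ a history with }T-t\le\eps s\Big\}.$$
Then $w\in\mathcal W$, and $w$ is bounded by Definition \ref{def:eq}(c).

Fix a history, and put $\xi^2=1+|x|^2$ and $\eta=w^F((T-t)/\eps)$. Let $\widetilde\cC_j(v)$ be the cost of player $j$ when $v$ is chosen now and the equilibrium is followed afterwards. Applying \eqref{upper} to $f(s)=w((T-s)/\eps)$ gives
\begin{equation}\label{error}
|\widetilde\cC_j(v)-\cC_j(v)|\le C\eta\,(\xi^2+\|v\|^2)\qquad\text{for all }v\text{ and }j.
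\end{equation}
Suppose for now that $\eta$ is below a small fixed constant.

Let $u$ be any announcement, and let $v$ consist of $u$ and the equilibrium replies. Let $v_i'$ minimize $\cC_i(\cdot,v_{-i})$, so that $\|v_i'\|\le C(\xi+\|v\|)$. Follower $i$ does not gain by switching to $v_i'$. By \eqref{error},
$$\|v_i-v_i'\|^2\le\cC_i(v)-\cC_i(v_i',v_{-i})\le C\eta\,(\xi^2+\|v\|^2).$$
So $v$ solves \eqref{nash} up to an error of norm $C\sqrt\eta\,(\xi+\|v\|)$. We invert that system, use $\|\Gamma(u)\|\le C(\xi+\|u\|)$ and absorb the small term. This gives
\begin{equation}\label{reply}
\|v-\Gamma(u)\|\le C\sqrt\eta\,(\xi+\|u\|).
\end{equation}

By \eqref{error} and \eqref{reply}, the leader's actual cost of announcing $u$ differs from $\cL(u)$ by at most $C\sqrt\eta\,(\xi^2+\|u\|^2)$. Now let $u$ be her equilibrium announcement. Comparing it with $u^*$ and using \eqref{convex}, we get
$$\|u-u^*\|^2\le C\sqrt\eta\,(\xi^2+\|u\|^2).$$
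It follows that the equilibrium plans and costs satisfy
\begin{equation}\label{quarter}
\|v-v^*\|\le C\eta^{1/4}\xi,\qquad\big|J_j(\mathfrak h)-|x|^2_{K_j(t)}\big|\le C\eta^{1/4}\xi^2\quad(j\in\bL).
\end{equation}

If $\eta$ is not small, the second inequality still holds with a constant depending on $\sup w$. Taking the supremum over histories gives $w^4\le Cw^F$. By Lemma \ref{lem:volterra}(i), $w=0$. Hence $\eta=0$ at every history, and \eqref{reply} and \eqref{quarter} identify all announcements and replies.
\end{proof}

\subsection{A folk theorem when the integral converges}

In this subsection we assume $(D)$. Any player can then harm the others by pushing the state away from the origin. For $|x|=1$, let $p_k$ be the profile whose only nonzero component is the $k$-th one, equal to $\alpha B_k^\top S_k^{-1}Z$. The number $\alpha>0$ is chosen so that $\|p_k\|=1$. We also regard $p_0$ as an announcement.

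\begin{lemma}\label{lem:push}
For each $\kappa>0$ there is $c_0>0$ with the following property. Let $|x|=1$, $\kappa I\le H\le\Lambda I$ and $\|v\|\le\Lambda$. If $\eps$ is small, depending on $\kappa$ and $\Lambda$, then
$$\cE_j^H(v+ap_k)\ge\cE_j^H(v)+c_0a\sqrt h\qquad\text{for all }a\ge0\text{ and all }j,k .$$
The constant $c_0$ does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
The profile $p_k$ adds the drift $\alpha Z$, so $Y^{p_k}(s)=\alpha(s-t)Z(s)$. By \eqref{free} and $(D)$, $\alpha\ge c/\sqrt h$. Dropping the nonnegative running terms, we obtain
$$\langle g_j,p_k\rangle\ge\alpha\kappa\,\E\big[(\tau-t)|Z(\tau)|^2\big]\ge c_0\sqrt h .$$
By \eqref{quad}, the increase of $\cE_j^H$ is at least $2a(c_0\sqrt h-C_\Lambda\Lambda h)$.
\end{proof}

\begin{thm}\label{thm:folk}
Assume $(A)$--$(D)$ and $\cI(F)<\infty$. For every feedback $\Theta$ there are $L,C,\eps_1>0$ such that, for each $\eps\le\eps_1$, some equilibrium has an outcome $v^\eps$ with
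$$v^\eps=\Theta X\ \text{ on }[0,T-L\eps],\qquad\E\int_0^T|v^\eps-v^\Theta|^2ds\le C\eps|x_0|^2 .$$
\end{thm}

\begin{proof}
A deviating leader will be punished at once by follower $1$. A deviating follower will be punished in the next term.

\medskip\noindent\emph{Step 1: the size of the punishments.}
Given $L$, \emph{target play} means playing $v=\Theta X$ in terms that start at $t\le T-L\eps$, and $v^*$ in later terms. It is linear in the state. For $j\in\bL$, its cost from $(s,x)$ is therefore $|x|^2_{\Pi_j(s)}$, where $\Pi_j(s)$ depends only on the Brownian path up to $s$. Put $\Pi_0\equiv G_0$ if $0\notin\bL$. Lemma \ref{lem:play}, applied to target play and to the Markov profile, gives
\begin{equation}\label{Pi}
\kappa I\le\Pi_j(s),\,K_j(s)\le CI,\qquad|\Pi_j(s)-K_j(s)|\le C(T-s),
\end{equation}
where $\kappa>0$ and $C$ do not depend on $L$.

Take $c_0$ from Lemma \ref{lem:push} and put $c_1=c_0^{3/2}/4$. Take $r$ and $L$ from Lemma \ref{lem:volterra}(ii), for a constant $M$ to be fixed in Step 4. Below, $C_M$ may depend on $M$, whereas $C$ depends on neither $M$ nor $L$. The number $\eps$ is chosen last. Define
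$$\rho(t)=\eps\,r\Big(\frac{T-t}{\eps}\Big),\qquad\lambda=\E\rho(\tau),\qquad a=\tfrac12\sqrt{c_0}\,(h\lambda)^{1/4},\qquad b=\tfrac12\sqrt\lambda .$$
The function $\rho$ is nonincreasing and $\rho(T)=0$. Moreover, $0<\lambda\le\rho(t)\le MT$, and
\begin{equation}\label{rho}
2a^2=c_0b\sqrt h,\qquad\rho(t)\le\lambda+\tfrac12c_0a\sqrt h,\qquad\lambda\ge\tfrac12M(T-t)\ \text{ if }t\le T-L\eps .
\end{equation}

Let $|x|=1$ and $V_i=|x|^2_{K_i(t)}$. For a profile $v$, put
$$m_i(v)=\min_{v_i'}\cC_i(v_i',v_{-i}),\qquad d_i(v)=\min_{v_i'}\cC_i^{K_i+\rho I}(v_i',v_{-i}).$$
If $\|v\|\le C_M$, then by \eqref{quad} both minimizers have norm at most $C_M\sqrt h$. Applying \eqref{lower} with $f=\rho$ at the second minimizer gives
\begin{equation}\label{threat}
d_i(v)\ge m_i(v)+\lambda\big(1-C_Mh-C\sqrt h\,\|v\|\big)\ge m_i(v)+\tfrac12\lambda .
\end{equation}
Also, by strong convexity,
\begin{equation}\label{regret}
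\cC_i(v)-m_i(v)\le\tfrac14\|\nabla_i\cC_i(v)\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the strategies.}
There is a Markov mode, a target mode, and a punishment mode for each follower. Play begins in the target mode. The Markov mode uses the Markov profile and is never left. It is entered whenever a term starts at $x=0$, and it replaces the target mode in terms that start after $T-L\eps$.

We describe the other modes for $|x|=1$. For general $x\ne0$, use $x/|x|$ and scale all plans by $|x|$. Each mode has a prescribed profile $v^\circ$, a set of \emph{near} announcements, and a \emph{sanction}:
\begin{center}
\begin{tabular}{l|c|c|c}
mode & $v^\circ$ & near announcements & sanction\\ \hline
punishment of $i$ & $\Gamma(u^*+ap_0)-\zeta p_i$ & $\|u-u^*\|<2a$ & $\Gamma(u)+bp_1$\\
target & $\Theta X$ & $\|u\|\le R$ & $(u,0,\dots,0)+b'p_1$
\end{tabular}
\end{center}
The numbers $\zeta$, $R$ and $b'$ are given below.

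The leader is to announce $v_0^\circ$, and the followers are then to play their components of $v^\circ$. After any other near announcement, they are to play the sanction. After all remaining announcements, the Markov mode starts immediately.

In the first two cases, the next mode depends on the followers' plans. If all of them comply, a punishment mode is followed by the Markov mode, and the target mode continues. Otherwise the next mode is the punishment of the deviating follower with the lowest index. All these rules are Borel.

\medskip\noindent\emph{Step 3: incentives in the punishment mode of follower $i$.}
Let $v^a=\Gamma(u^*+ap_0)$. By Lemma \ref{lem:stage}(i), $\|v^a-v^*-ap_0\|\le Cha$. Let $H$ be $K_i$ or $K_i+\rho I$, and let $v_i'$ minimize $\cC_i^H(\cdot,v^a_{-i})$. On bounded sets, the gradient of $\cE_i^H$ has norm at most $C_M\sqrt h$. Lemma \ref{lem:push} therefore gives
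$$\cC_i^H(v_i',v^a_{-i})\ge\cC_i^H(v_i',v^*_{-i})+(c_0-C_Mh)\,a\sqrt h .$$
We have $m_i(v^*)=V_i$, and \eqref{threat} gives $d_i(v^*)\ge V_i+\lambda-C_M\lambda h$. Furthermore, $\lambda h\le C_Mh^{1/4}a\sqrt h$. For small $\eps$ it follows that
\begin{equation}\label{harm}
m_i(v^a)\ge V_i+\tfrac12c_0a\sqrt h,\qquad d_i(v^a)\ge V_i+\lambda+\tfrac12c_0a\sqrt h\ge V_i+\rho(t).
\end{equation}

Since $v_i^a$ is a best reply, $\cC_i(v^a-\zeta p_i)-m_i(v^a)$ equals $\zeta^2$ times a number in $[1,2]$. Define $\zeta\ge0$ by
$$\cC_i(v^\circ)=\max\{m_i(v^a),\,V_i+\rho(t)\}.$$
Note that $d_i(v^\circ)=d_i(v^a)\ge m_i(v^a)$. By \eqref{rho} and \eqref{harm},
\begin{equation}\label{punish}
\zeta^2\le\lambda,\qquad V_i+\rho(t)\le\cC_i(v^\circ)\le d_i(v^\circ).
\end{equation}

The lower bound on $\cC_i(v^\circ)$ holds at every starting time and, after scaling, at every state. Hence, in a punishment mode or the target mode, a follower $k$ who alone departs from a required profile $v$ pays at least $d_k(v)$.

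By \eqref{punish}, follower $i$ complies with $v^\circ$. For $k\ne i$ we have $\|\nabla_k\cC_k(v^\circ)\|\le Ch\zeta$. By \eqref{regret},
$$\cC_k(v^\circ)-m_k(v^\circ)\le Ch^2\lambda\le\tfrac12\lambda .$$
Under the sanction, this difference is at most $2b^2=\lambda/2$ for follower $1$, and at most $Ch^2\lambda$ for the others. By \eqref{threat}, all followers comply in both cases.

The leader's continuation is Markov, so her cost is $\cC_0$. By Lemma \ref{lem:push} and \eqref{convex}, compliance costs her
$$\cC_0(v^\circ)\le\cC_0(v^\circ+\zeta p_i)=\cL(u^*+ap_0)\le\cL(u^*)+2a^2 .$$
Any other near announcement costs at least $\cL(u)+c_0b\sqrt h\ge\cL(u^*)+2a^2$. Any remaining announcement costs at least $\cL(u^*)+4a^2$. So she complies as well.

\medskip\noindent\emph{Step 4: incentives in the target mode.}
After $v_0^\circ$ or a near announcement, target play continues if the followers comply. The costs are then $\cC_j^{\Pi_j}$. Since $\|v^\circ\|\le C\sqrt h$, \eqref{quad} and \eqref{Pi} give constants $C_1$ and $R$, independent of $M$ and $L$, such that
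$$\cC_0^{\Pi_0}(v^\circ)\le\cE_0^{\Pi_0}(0)+C_1h\le R^2,\qquad\cC_0^{\Pi_0}(u,0,\dots,0)\ge\cE_0^{\Pi_0}(0)-C_1h\quad\text{for all }u .$$
Put $b'=2C_1\sqrt h/c_0$. By Lemma \ref{lem:push}, the push $b'p_1$ raises the leader's cost by at least $2C_1h$. So no near announcement is profitable. Any remaining announcement costs her at least $\|u\|^2>R^2$.

Let $v$ be $v^\circ$ or a sanction. Then $\|v_i\|\le C\sqrt h$ and $\|v\|\le C$, so $\|\nabla_i\cC_i(v)\|\le C\sqrt h$. By \eqref{Pi}, \eqref{regret} and $h\le T-t$, compliance costs follower $i$
$$\cC_i^{\Pi_i}(v)\le\cC_i(v)+C(T-t)\le m_i(v)+C_2(T-t),$$
where $C_2$ is independent of $M$ and $L$. By \eqref{threat} and \eqref{rho}, a deviation costs him at least
$$d_i(v)\ge m_i(v)+\tfrac14M(T-t).$$
We fix $M=4C_2$, and then he complies.

\medskip
We have shown that no player gains by changing one plan. The growth conditions of Lemma \ref{lem:one} hold by construction, so the strategies form an equilibrium. Its outcome is target play. The stated estimate follows from \eqref{close}, because the interval $[T-L\eps,T]$ contributes at most $CL\eps|x_0|^2$.
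\end{proof}

We can now answer Problem \ref{prob}. Let $\mathcal O$ be the set of $v\in L^2_{\mathbb F}$ whose distance in $L^2([0,T]\times\Omega)$ from the set of equilibrium outcomes tends to zero as $\eps\to0$.

\begin{thm}\label{thm:main}
Assume $(A)$--$(D)$ and $x_0\ne0$. For all sufficiently small $\eps$, the equilibrium is unique if and only if $\cI(F)=\infty$. Moreover:
\begin{enumerate}[(i)]
\item if $\cI(F)=\infty$, then $\mathcal O=\{v^{\Theta^*}\}$;
\item if $\cI(F)<\infty$ and $n\ge2$, then $\mathcal O=L^2_{\mathbb F}$;
\item if $\cI(F)<\infty$ and $n=1$, then $\mathcal O$ contains every $v\in L^2_{\mathbb F}$ with $x_0X^v\ge0$ on $[0,T]$ a.s.
\end{enumerate}
\end{thm}

\begin{proof}
The case $\cI(F)=\infty$ follows from Theorems \ref{thm:markov} and \ref{thm:unique}. Let $\cI(F)<\infty$. The set $\mathcal O$ is closed, and it contains every $v^\Theta$ by Theorem \ref{thm:folk}. In particular it has more than one point, so uniqueness fails for all small $\eps$.

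Suppose first that $X^v$ a.s.\ has no zero on $[0,T]$. Put
$$v^k=v\,\mathbb I_{|v|\le k},\qquad X^k=X^{v^k},\qquad\sigma_k=\inf\{s:|X^k(s)|\le1/k\}.$$
Then $X^k\to X^v$ uniformly in probability, so $\mathbb P(\sigma_k\le T)\to0$. Hence $v^k\mathbb I_{[0,\sigma_k)}\to v$ in $L^2_{\mathbb F}$. This control is generated by the bounded feedback $\mathbb I_{[0,\sigma_k)}\,v^k(X^k)^\top/|X^k|^2$. Thus $v\in\mathcal O$.

For general $v$, let $\Psi$ be the fundamental matrix of \eqref{limit}. It is invertible, and $X^v=\Psi\chi$, where
$$\chi(s)=x_0+\int_0^s\Psi^{-1}\sum_jB_jv_j\,dz$$
has absolutely continuous paths. For $y\in\mathbb R^n$, adding $B_0^\top S_0^{-1}\Psi y$ to $v_0$ replaces $\chi(s)$ by $\chi(s)+sy$. This perturbation tends to zero in $L^2_{\mathbb F}$ as $y\to0$.

If $n\ge2$, the set $\{-\chi(s)/s:0<s\le T\}$ is a countable union of rectifiable curves, so it is Lebesgue null. By Fubini's theorem, for almost every $y$ the perturbed state a.s.\ has no zero. If $n=1$ and $x_0X^v\ge0$, the same is true for $y=\delta x_0$ with $\delta>0$, since $\Psi>0$. Letting $y\to0$ proves (ii) and (iii).
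\end{proof}

\begin{example}
The criterion depends only on the probability of very short terms.
\begin{enumerate}[(i)]
\item Exponential and gamma distributions, and the uniform distribution on $(0,1)$, satisfy $(B)$ and have $\cI(F)<\infty$. In particular, Theorem \ref{thm:folk} covers exits with constant intensity. It applies to the minimizer of any positively weighted sum of the costs over $[0,T]$ in the limit problem, since that minimizer is a bounded linear feedback.
\item Replacing $\theta$ by $\theta\vee\delta$ makes $\cI(F)$ infinite, however small $\delta>0$ is. A guaranteed minimum term therefore restores uniqueness.
\item Suppose that $(B)$ holds and $F(z)=\exp(-\exp(z^{-\beta}))$ near zero, where $\beta>0$. The number of terms is unbounded for every $\beta$. Under $(A)$, $(C)$ and $(D)$, and for small $\eps$, the equilibrium is nevertheless unique exactly when $\beta\ge1$.
\end{enumerate}
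\end{example}

\section{Conclusions}

We have studied an LQ mean-field Stackelberg game in which plans are renewed at frequent random exit times. Under Assumption \ref{ass}, backward induction identifies the equilibrium exactly when $\cI(F)=\infty$, and the feedback Stackelberg solution is then its limit. Otherwise, and in particular for exits with constant intensity, every bounded linear feedback is played in some equilibrium until shortly before the deadline. In that case, short commitments and subgame perfection do not by themselves single out the feedback solution.

The folk theorem uses the fact that whole plans are public, including the parts that an exit prevents from being carried out. We do not know whether the same criterion holds when only the followers' realized controls are observed. We have also not treated long terms, controlled diffusion, exit intensities that depend on the Brownian motion, or the set of limit outcomes when $\cI(F)<\infty$ and $(D)$ fails.

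\end{document}
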